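# The Fading Handshake: Optimizer Memory and Tacit Collusion between Market Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maker–taker game of Foscari et al. (2025), gradient ascent on a price-free objective always ends in tacit collusion. The gradient of an agent's actual wealth, however, is proportional to the price that the agents are moving. We determine how likely collusion is when standard optimizers receive this gradient. Let $\eta$ be the step size and $m<0$ the logarithmic growth rate of the price under the initial, non-collusive profile. Undamped RMSProp and Adam collude almost surely for every $\eta$ if and only if their second-moment decay satisfies $\beta_2\le e^{2m}$. Above this threshold, or with any positive damping, the probability is $e^{-\Theta(1/\eta)}$. Under log-normal shocks, the transition has width $\sqrt\eta$ and an exactly Gaussian profile. Plain gradient ascent lies between the two phases: it colludes with probability asymptotic to $K\eta^\gamma$, for an explicit exponent $\gamma$.

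## 1 Introduction

Trading algorithms that hold an asset benefit when its price rises, and their own trades move that price. Foscari et al. (2025) turn this observation into a theory of tacit collusion. They show that a market maker and a market taker, learning separately, reach strategies that push the price arbitrarily far above its competitive benchmark.

Their analysis uses the fact that each player's expected gain is a common function of the strategy parameters multiplied by the value of the player's position. This factor does not affect best responses, and their learners ascend an objective from which it has been removed. An optimizer trained on profit and loss does see the factor. Moreover, outside the collusive region the price decays exponentially, and the gradients decay with it.

Adaptive optimizers are designed to remove the scale of the gradient. They estimate that scale from past gradients, which here date from a time when the asset was worth more. This leads to our question:

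*How long a memory can an optimizer have and still learn to collude?*

The answer is a sharp threshold: the optimizer must forget the price at least as fast as the price falls. The table gives the probability of collusion as $\eta\to0$.

| Learning rule | Probability of collusion |
|---|---|
| Gradient ascent on the reduced objective (Foscari et al.) | $1$ |
| Undamped RMSProp or Adam, $\beta_2\le e^{2m}$ | $1$ |
| The same, $\frac12\log\beta_2=m+w\sqrt\eta$, $w>0$, log-normal shocks | $\to e^{-w^2/(\chi\sigma^2)}$ |
| Gradient ascent on wealth | $\sim K\eta^\gamma$ |
| RMSProp or Adam with $\beta_2>e^{2m}$ or with damping; AdaGrad | $e^{-\Theta(1/\eta)}$ |

Normalizing the gradient can therefore make collusion certain, or make it exponentially rarer than it is without normalization.

## 2 Related works

**The maker–taker game.** The model, the parameterization and the collusion criterion are due to Foscari et al. (2025). Their revised version (arXiv:2510.15995) is the closest work to ours. It normalizes the shocks to mean one, as we do, and proves finite-time convergence for stochastic updates whose expected progress is bounded below. Both versions analyze gradient ascent on the reduced objective. Our learners have no such lower bound on progress, so our results do not contradict theirs.

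**Learning rules and collusion.** Following Calvano et al. (2020), several works ask which features of an algorithm permit collusion. Nisan and Zerah (2026) identify a class of learners that cannot collude, and Ashkenazi-Golan et al. (2026) study the strategic choice of learning rates. We are not aware of an earlier collusion threshold in the memory of the optimizer.

**Adaptive optimizers and reward scale.** We use AdaGrad (Duchi et al., 2011), RMSProp (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015). Sensitivity to reward scale is familiar in reinforcement learning (van Hasselt et al., 2016), as is the gap between mean and typical growth of multiplicative rewards (Baumann et al., 2026). On deterministic polynomial losses, Bai et al. (2026) show that the second-moment estimate decouples from the gradient and decays at rate $\beta_2$. The same decoupling drives our threshold, with a gradient scale that is random and controlled by the learners.

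**Random walks with feedback.** The exponent $\gamma$ is the one in the Cramér–Lundberg estimate and in the theorems of Kesten (1973) and Goldie (1991). Our change of measure follows that tradition (see Collamore and Vidyashankar, 2013). Those results concern i.i.d. multipliers, whereas ours depend on the accumulated price and on the inventories. The limit process in our critical window is Brownian motion with inert drift, introduced by Knight (2001), and the law of its maximum is due to White (2007). Our contribution there is to derive this process from the learning dynamics.

## 3 Model

**Assumption 1** (Shocks). *The shocks $\varepsilon_t>0$ are i.i.d., have a density and mean one, and have finite moments of all positive and negative orders.*

In particular, $\mathbb E\log\varepsilon<0$.

### 3.1 Two-player game

The maker $\mathbb M$ and the taker $\mathbb T$ hold cash $C^p_t$ and inventory $I^p_t$, for $p\in\{\mathbb M,\mathbb T\}$. Initial holdings and the initial price $P_1$ are positive. Total cash $C$ and total inventory $I$ are conserved.

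A strategy profile is a vector $\theta=(v_\alpha,k_\alpha,v_\beta,k_\beta)$, where the maker controls $v_\alpha,v_\beta$ and the taker controls $k_\alpha,k_\beta$. Write $x=v_\alpha k_\alpha$ and $y=v_\beta k_\beta$. On round $t$, an independent sign $\xi_t$ is $+$ with probability $\varphi\in(0,1)$ and $-$ otherwise. Strategy 1 of Foscari et al. (2025) gives the traded quantity $Q_t$ and the impact factor $\zeta_t=\zeta(\theta_t,\xi_t)$:

$$
(Q_t,\zeta_t)=\begin{cases}\big(k_\alpha^2\min\{I^{\mathbb M}_t,\,C^{\mathbb T}_t/P_t\},\ 1+x\big)&\xi_t=+,\\[2pt] \big(-k_\beta^2\min\{I^{\mathbb T}_t,\,C^{\mathbb M}_t/P_t\},\ 1-y\big)&\xi_t=-.\end{cases}
$$

The taker buys $Q_t$ units at price $P_t\zeta_t$, and then $P_{t+1}=P_t\zeta_t\varepsilon_{t+1}$. We write $\omega_t=(\xi_t,\varepsilon_{t+1})$ and let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_{t-1}$.

**Definition 1** (Collusion). *Let $F_t=P_1\varepsilon_2\cdots\varepsilon_t$ be the price without impact. A run is collusive if $P_t/F_t\to\infty$.*

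A fixed profile produces collusive runs exactly when

$$\mu(\theta):=\varphi\log(1+x)+(1-\varphi)\log(1-y)>0 .$$

Wealth is $W^p_t=C^p_t+P_tI^p_t$. Since $\mathbb E\varepsilon=1$,

$$\mathbb E[W^p_{t+1}-W^p_t\mid\mathcal F_t]=P_tI^p_t\,\kappa(\theta_t),\qquad \kappa(\theta)=\varphi x-(1-\varphi)y. \tag{1}$$

## 4 Strategy profiles

Let $f(v)\in(0,1]$ be the root $k$ of $k^2+vk^3=1$. Then $-\frac12\le f'<0$, and $vf(v)=f(v)^{-2}-1$ increases to infinity. Prices and holdings stay positive if $k_\alpha<f(v_\alpha)$, $k_\beta<1$ and $y<1$. Fix a clipping margin $\rho\in(0,1)$.

**Assumption 2** (Non-collusive start). *The initial profile $\theta_1=(v^1_\alpha,k^1_\alpha,v^1_\beta,k^1_\beta)$ has positive coordinates and satisfies $k^1_\alpha<\rho f(v^1_\alpha)$, $k^1_\beta<1$, $y_1<1$ and $\mu(\theta_1)<0$.*

The gradient of (1) raises the ask parameters and lowers the bid parameters. Each of our learners therefore chooses an $\mathcal F_t$-measurable step $\Delta_t\in[0,\infty)^4$ and sets $\theta_{t+1}=\Phi(\theta_t,\Delta_t)$, where $\Phi$ is given by

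$$v_\alpha'=v_\alpha+\Delta^1,\quad k_\alpha'=\min\{k_\alpha+\Delta^2,\rho f(v'_\alpha)\},\quad v_\beta'=(v_\beta-\Delta^3)^+,\quad k_\beta'=(k_\beta-\Delta^4)^+ .$$

This map is 1-Lipschitz in each argument for the maximum norm $|\cdot|$. Define

$$\Theta=\big\{v_\alpha\ge v^1_\alpha,\ \ \min\{k^1_\alpha,\rho f(v_\alpha)\}\le k_\alpha\le\rho f(v_\alpha),\ \ 0\le v_\beta\le v^1_\beta,\ \ 0\le k_\beta\le k^1_\beta\big\}.$$

Let $\Theta_0=\Theta\cap\{\mu\le0\}$, $\mu_t=\mu(\theta_t)$ and $\tau=\inf\{t:\mu_t>0\}$.

**Lemma 1.** *For any choice of steps, the following hold.*

*(A) The iterates stay in $\Theta$, $x_t$ is nondecreasing and $y_t$ is nonincreasing.*

*(B) $\Theta_0$ is a compact subset of $(0,\infty)^4$.*

*(C) Almost surely, the run is collusive if and only if $\tau<\infty$.*

*(D) If $\sum_{s<t}(\Delta^3_s+\Delta^4_s)\ge v^1_\beta+k^1_\beta$, then $\tau\le t$.*

*Proof.* (A) The set $\Theta$ is invariant because $f$ decreases. Since $vf(v)$ increases, $x'\ge\min\{x,\rho v_\alpha f(v_\alpha)\}=x$. The claim for $y$ is immediate.

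(B) On $\Theta$ we have $y\le y_1$ and $x\ge\min\{v_\alpha k^1_\alpha,\rho v_\alpha f(v_\alpha)\}$. The last quantity is at least $x_1$ and diverges with $v_\alpha$. Hence $\mu\le0$ bounds $v_\alpha$ from above and $y$ from below, and the remaining bounds follow.

(C) We have $\log(P_t/F_t)=\sum_{s<t}\log\zeta_s$. If $\tau<\infty$, then $\zeta_s\ge\zeta(\theta_\tau,\xi_s)$ for $s\ge\tau$, and the strong law gives divergence. If $\tau=\infty$, the sum is at most $\sum_{s<t\wedge\tau}(\log\zeta_s-\mu_s)$. This is a martingale with bounded increments, so it almost surely does not tend to $+\infty$.

(D) One of the bid parameters has reached zero, so $y_t=0$ and $\mu_t>0$. □

A bar denotes the *frozen* market, which has the same noise and $\theta_t\equiv\theta_1$. By (A), $P_t\ge\bar P_t$. The process $\log\bar P_t$ is a random walk with drift and variance

$$m=\mu(\theta_1)+\mathbb E\log\varepsilon<0,\qquad \sigma^2=\operatorname{Var}\log(\bar\zeta\varepsilon).$$

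Throughout, $c$ and $L$ are positive constants that may change from line to line and do not depend on $\eta$ or $t$.

## 5 Learning dynamics

Let $p(i)$ be the player who controls coordinate $i$. By (1), that player's gradient has magnitude

$$g^i_t=P_t\,I^{p(i)}_t\,|\partial_i\kappa(\theta_t)| .$$

Lemma 1(B) gives, for $t<\tau$,

$$cP_tI^{p(i)}_t\le g^i_t\le LP_tI^{p(i)}_t,\qquad 0\le\mu_{t+1}-\mu_t\le L|\Delta_t|. \tag{2}$$

We write $\Psi(\eta)=\mathbb P(\tau<\infty)$ for the probability of collusion. If the factor $P_tI^p_t$ is dropped, Lemma 1(D) shows that gradient ascent has $\tau\le 1+L/\eta$ on every path. This is the conclusion of Foscari et al. (2025).

### 5.1 Adaptive optimizers

**Algorithm Class 1** (Adaptive optimizers). *Fix $0\le\beta_1<\sqrt{\beta_2}\le1$ and a damping constant $D\ge0$. The steps are*

$$\Delta^i_t=\eta\,\frac{a_t\sum_{s\le t}\beta_1^{t-s}g^i_s}{b_tV^i_t+D},\qquad V^i_t=\Big(\sum_{s\le t}\beta_2^{t-s}(g^i_s)^2\Big)^{1/2},$$

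*with one of the following choices:*

- *AdaGrad: $\beta_1=0$ and $\beta_2=a_t=b_t=1$.*
- *RMSProp: $\beta_1=0$, $\beta_2<1$, $a_t=1$ and $b_t^2=1-\beta_2$.*
- *Adam: $\beta_2<1$, $a_t=(1-\beta_1)/(1-\beta_1^t)$ and $b_t^2=(1-\beta_2)/(1-\beta_2^t)$.*

Each coordinate of the gradient has a constant sign, so these are the usual algorithms. Put $q=\beta_1/\sqrt{\beta_2}<1$ and $r^i_t=g^i_t/(V^i_t+D)\le1$. Since $V^i_t+D\ge\beta_2^{(t-s)/2}(V^i_s+D)$ for $s\le t$,

$$c\,\eta\, r^i_t\le\Delta^i_t\le L\eta\sum_{s\le t}q^{t-s}r^i_s. \tag{3}$$

Let $\lambda=\sqrt{\beta_2}$ if $D=0$, and $\lambda=1$ if $D>0$. Then $V^i_t+D\ge c\lambda^t$, so

$$r^i_t\le L\min\{1,P_t\lambda^{-t}\}\qquad(t<\tau). \tag{4}$$

**Lemma 2.** *Let $D=0$. Almost surely, if $\mu_t+\mathbb E\log\varepsilon\ge\frac12\log\beta_2$ for some $t$, then $\tau<\infty$.*

*Proof.* Put $\Pi_s=\beta_2^{-s}P_s^2$. From time $t$ on, $\log\Pi_s$ dominates a nondegenerate random walk with nonnegative drift. Hence $\sum_s\Pi_s=\infty$ almost surely.

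Suppose $\tau=\infty$. On each round some player holds at least $I/2$, so (2) and (3) give

$$\Delta^3_s+\Delta^4_s\ge c\eta\Big(\frac{\Pi_s}{\Pi_1+\dots+\Pi_s}\Big)^{1/2}\ge c\eta\,\frac{\Pi_s}{\Pi_1+\dots+\Pi_s}.$$

By the Abel–Dini theorem, the sum of the right-hand side diverges whenever $\sum_s\Pi_s$ does. This contradicts Lemma 1(D). □

**Theorem 1** (Memory threshold). *Consider algorithm class 1.*

*(A)* Certain collusion. *If $D=0$ and $\beta_2\le e^{2m}$, then $\Psi(\eta)=1$ for every $\eta>0$.*

*(B)* Exponentially rare collusion. *In every other case, $e^{-L/\eta}\le\Psi(\eta)\le e^{-c/\eta}$ for all small $\eta$.*

*Proof.* Part (A) is Lemma 2 with $t=1$.

For the lower bound in (B), suppose that the first $n$ rounds all have $\xi_t=+$ and $\varepsilon_{t+1}\ge1$. This has probability at least $e^{-Ln}$. On these rounds $P_{t+1}\ge(1+x_1)P_t$ and $I^{\mathbb T}_t\ge I^{\mathbb T}_1$. Before $\tau$, we thus have $V^4_t+D\le LP_t$ and $g^4_t\ge cP_t$, so $\Delta^4_t\ge c\eta$. By Lemma 1(D), some $n\le L/\eta$ forces collusion.

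For the upper bound, note that $m<\log\lambda$. We can therefore choose $d>0$ and $u\in(0,1]$ with

$$\varkappa:=\mathbb E\big(e^d\bar\zeta\varepsilon/\lambda\big)^u<1 .$$

Choose $\delta>0$ such that $|\theta-\theta_1|\le\delta$ implies $\mu(\theta)<0$ and $\zeta(\theta,\cdot)\le e^d\zeta(\theta_1,\cdot)$. A collusive run must leave this ball, and until it does, $P_t\le e^{dt}\bar P_t$. By (3) and (4), leaving the ball requires, for every $n$,

$$\delta\le L\eta\sum_t\min\{1,e^{dt}\bar P_t\lambda^{-t}\}\le L\eta\Big(n+\sum_{t>n}\big(e^{dt}\bar P_t\lambda^{-t}\big)^u\Big).$$

Take $n=\lfloor\delta/(2L\eta)\rfloor$. The last sum must then be at least one, while its expectation is $O(\varkappa^n)$. Markov's inequality finishes the proof. □

For a given $\beta_2$, the momentum $\beta_1$ does not move the threshold. Damping and step size interact as follows. When $\beta_2\le e^{2m}$ and $\eta$ is fixed, $\Psi\to1$ as $D\to0$, because each $\mu_t$ is continuous in $D$. When $D>0$ is fixed, $\Psi\to0$ as $\eta\to0$.

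### 5.2 The critical window

Just above the threshold, learning can lift the growth rate of the price to $\frac12\log\beta_2$ before it stalls, and Lemma 2 then applies. The next theorem gives the limiting probability of this event.

**Theorem 2** (Gaussian transition). *Let the shocks be log-normal, and consider RMSProp or Adam with $D=0$. Fix $w>0$ and $q\in[0,1)$, with $q=0$ for RMSProp, and set*

$$\tfrac12\log\beta_2=m+w\sqrt\eta,\qquad\beta_1=q\sqrt{\beta_2}.$$

*Then*

$$\lim_{\eta\to0}\Psi(\eta)=\exp\Big(-\frac{w^2}{\chi\sigma^2}\Big).$$

*The constant $\chi\in(0,\infty)$, given in (8), does not depend on $w$, on the initial holdings or on $P_1$.*

The proof shows that the agents learn only while the discounted log-price $\log(\beta_2^{-t/2}P_t)$ is near its running maximum. Each unit added to that maximum raises $\mu$ by about $\eta\chi$, which in turn raises the drift of the price. See appendix A.1.

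### 5.3 Gradient ascent

We now remove the normalization and take $\Delta_t=\eta g_t$. The convex function $s\mapsto\log\mathbb E(\bar\zeta\varepsilon)^s$ vanishes at zero, has slope $m<0$ there, and tends to infinity. It therefore has a unique positive root $\gamma$:

$$\big[\varphi(1+x_1)^\gamma+(1-\varphi)(1-y_1)^\gamma\big]\,\mathbb E\varepsilon^\gamma=1. \tag{5}$$

**Theorem 3** (Power law). *For gradient ascent on wealth, there is $K\in(0,\infty)$ such that $\Psi(\eta)\sim K\eta^\gamma$ as $\eta\to0$.*

If $\kappa(\theta_1)=0$, then $\gamma=1$ whatever the law of the shocks.

The proof shows that collusion requires a rally to a price of order $1/\eta$. One such rally is enough for gradient ascent, whereas an adaptive optimizer has steps of size $O(\eta)$ and needs order $1/\eta$ productive rounds. See appendix A.2.

## 6 Example

Take the parameters simulated by Foscari et al. (2025): all four coordinates equal $1/2$, and the shocks are log-normal with mean one and standard deviation $1/2$. Let $\rho=0.9$.

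- For $\varphi=1/2$, the memory threshold is exactly $e^{2m}=3/4$, and $\gamma=1$.
- For their non-collusive choice $\varphi=0.3$, the threshold is about $0.61$, and $\gamma\approx1.74$.

For any log-normal shocks and any non-collusive start,

$$e^{2m}=\frac{e^{2\mu(\theta_1)}}{1+\operatorname{Var}\varepsilon}<\frac1{1+\operatorname{Var}\varepsilon}.$$

Adam's default $\beta_2=0.999$ is thus in the exponentially rare phase whenever the shocks have a standard deviation of at least $3.2\%$ per round. The upper bound on the threshold is approached as the initial price impacts vanish.

## 7 Future works and conclusion

Our results assume exact gradients and a constant step size, and Theorem 2 also assumes log-normal shocks. We have not determined the exact rate in Theorem 1(B), or the joint scaling of $D$ and $\eta$ at which damping begins to prevent collusion.

All the learners studied here have the same incentives, and every update moves them toward collusion. Whether they arrive depends on how the optimizer handles the scale of its rewards. For undamped RMSProp and Adam, the outcome is decided by comparing $\beta_2$ with $e^{2m}$.

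## References

G. Ashkenazi-Golan, E. Plumb, C. Possnig, and Y. Zhang. 2026. Delegate pricing to algorithms: When slow and steady wins the race. arXiv:2610.11675.

J. Azéma and M. Yor. 1979. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*.

Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu, and Y. Zhang. 2026. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581.

D. Baumann et al. 2026. Ergodicity in reinforcement learning. arXiv:2603.10895.

E. Calvano, G. Calzolari, V. Denicolò, and S. Pastorello. 2020. Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review* 110.

J. F. Collamore and A. N. Vidyashankar. 2013. Tail estimates for stochastic fixed point equations via nonlinear renewal theory. *Stochastic Processes and their Applications* 123.

J. Duchi, E. Hazan, and Y. Singer. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.

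W. Feller. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

L. Foscari, E. Guidotti, N. Cesa-Bianchi, T. Chavdarova, and A. Ferrara. 2025. The invisible handshake: Tacit collusion between adaptive market agents. *NeurIPS Workshop on Algorithmic Collective Action*. Revised as *The invisible handshake: Persistent overpricing by adaptive market agents*, arXiv:2510.15995.

C. M. Goldie. 1991. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1.

H. Kesten. 1973. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131.

D. P. Kingma and J. Ba. 2015. Adam: A method for stochastic optimization. *ICLR*.

F. B. Knight. 2001. On the path of an inert object impinged on one side by a Brownian particle. *Probability Theory and Related Fields* 121.

N. Nisan and E. Zerah. 2026. Domination-avoiding learning agents cannot collude. arXiv:2606.01275.

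T. Tieleman and G. Hinton. 2012. Lecture 6.5: RMSProp. *Neural Networks for Machine Learning*, Coursera.

H. van Hasselt, A. Guez, M. Hessel, V. Mnih, and D. Silver. 2016. Learning values across many orders of magnitude. *NeurIPS*.

D. White. 2007. Processes with inert drift. *Electronic Journal of Probability* 12.

## A Technical Appendix

We cut a random walk at its strict record times, counting time 1 as the first. The pieces, together with their noise variables $\omega_t$, are i.i.d. *excursions*. The *height* of an excursion is the difference between the two successive records. We use two sets of classical facts about walks whose steps have a density and finite variance (see Feller, 1971, Chapters XI, XII and XVIII).

**(F1)** For a centered walk started at zero, heights have finite mean. The expected occupation measure of the first excursion is the renewal measure of the weak descending ladder heights. It is supported on $(-\infty,0]$ and gives uniformly bounded mass to unit intervals.

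**(F2)** For a walk with positive drift, the expected number of visits to a unit interval is uniformly bounded. The time needed to rise by $l\ge0$ has second moment $O((1+l)^2)$. Heights are nonlattice with finite mean, so the key renewal theorem applies to them and the overshoots converge in law.

### A.1 Proof of Theorem 2

The first lemma shows that cash constraints eventually stop binding.

**Lemma 3.** *In the frozen market, $C^p_t/P_t\to\infty$ almost surely for both players.*

*Proof.* Let $\Sigma_t=W^p_t/P_t$ be wealth measured in shares, and let $\pi_t=C^p_t/W^p_t$. A round multiplies the price by $\bar\zeta_t$, executes a trade that leaves wealth unchanged, and multiplies the price by $\varepsilon_{t+1}$.

Multiplying the price by $A$ multiplies $\Sigma$ by $1-\pi+\pi/A$, where $\pi$ is the current cash fraction. By convexity, it multiplies $\Sigma^{-u}$ by at most $1-\pi+\pi A^u$. Since $\mu(\theta_1)<0$, there is $u\in(0,1)$ with $\mathbb E\bar\zeta^u<1$, and also $\mathbb E\varepsilon^u\le1$. Therefore

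$$\mathbb E[\Sigma_{t+1}^{-u}\mid\mathcal F_t]\le(1-c\pi_t)\Sigma_t^{-u}.$$

So $\Sigma_t^{-u}$ converges and $\sum_t\pi_t\Sigma_t^{-u}<\infty$.

Suppose the limit is positive. Then $C^p_t/P_t\to0$ and $I^p_t$ has a positive limit. Since $P_t\to0$, the opponent's cash constraint eventually never binds. Player $p$ then sells a fixed fraction of its inventory infinitely often, which contradicts the convergence of $I^p_t$. Hence $\Sigma_t\to\infty$, and the claim follows from $I^p_t\le I$. □

Let $J^p_t$ be the inventories under $\theta_1$ when cash constraints are ignored, started from $I/2$. A $+$ round multiplies $J^{\mathbb M}$ by $1-(k^1_\alpha)^2$, a $-$ round multiplies $J^{\mathbb T}$ by $1-(k^1_\beta)^2$, and $J^{\mathbb M}+J^{\mathbb T}=I$. This recursion is a strict contraction, and $J^p\ge c$ immediately after player $p$ buys.

Let $\bar Y_t=\log(\bar P_t/P_1)-(t-1)m$, which is a centered walk. A star denotes a running maximum. For a real sequence $Y$ and a positive sequence $J$, define

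$$H_t(Y,J)=\frac{\sum_{s\le t}q^{t-s}e^{Y_s}J_s}{\big(\sum_{s\le t}e^{2Y_s}J_s^2\big)^{1/2}}\le\frac1{1-q}.$$

We use the following **comparison principle**. Suppose the denominator diverges and $|\log(J'_s/J_s)|\le\delta$ for $s\ge t_1$. The terms before $t_1$ contribute $O(q^t)$ to the numerator and a constant to the squared denominator. Hence $\sum_{s\le t}H_s(Y,J')$ and $\sum_{s\le t}H_s(Y,J)$ agree up to a factor $e^{3\delta}$ and an additive constant. That constant is controlled by the early terms and by the time the denominator takes to dominate them. The same holds if a summable past is added to both sums in $H_t$.

**Lemma 4.** *There are constants $\chi^p\in(0,\infty)$ such that $\sum_{s\le t}H_s(\bar Y,J^p)\sim\chi^p\,\bar Y^*_t$ almost surely.*

*Proof.* Extend the excursions of $\bar Y$ to an i.i.d. sequence $(e_n)_{n\in\mathbb Z}$, where $e_1$ starts at time 1. This defines $\omega_t$ and $\bar Y_t$ for all $t\in\mathbb Z$. Let $\hat J$ be the inventory of player $p$ obtained by running the contraction from time $-\infty$. By (F1), for $A>0$,

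$$\mathbb E\sum_{t\in e_1}e^{\bar Y_t}<\infty,\qquad\mathbb E\sum_{t\in e_1}\min\{1,Ae^{\bar Y_t}\}\le L(1+\log^+A). \tag{6}$$

The record levels decrease linearly into the past, so $\sum_{s\le0}e^{\bar Y_s}<\infty$ almost surely. We can thus define $\hat H_t$ like $H_t(\bar Y,\hat J)$, with sums starting at $-\infty$. The positive sequence $G_n=\sum_{t\in e_n}\hat H_t$ is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic.

We check that $G_1$ is integrable. Put $Z^2=\sum_{s\le0}e^{2\bar Y_s}\hat J_s^2$, which is independent of $e_1$. Summing the geometric weights gives

$$G_1\le L+L\sum_{t\in e_1}\min\{1,Ie^{\bar Y_t}/Z\}.$$

Call an excursion *good* if, on its first round, $p$ buys and the walk moves by an amount in $[-1,0]$. This has positive probability. At the second time of a good excursion, $\hat J\ge c$. Hence $\log(1/Z)$ is at most a constant plus the total height of the past excursions, back to and including the latest good one. This total is integrable by Wald's identity, and (6) gives $\mathbb EG_1<\infty$.

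The ergodic theorem and the strong law for the heights now give $\sum_{s=1}^t\hat H_s\sim\chi^p\bar Y^*_t$, where $\chi^p$ is $\mathbb EG_1$ divided by the mean height.

It remains to replace $\hat H$ by $H$. The difference $J^p_t-\hat J_t$ decays geometrically. The longest run of equal signs in $[1,t]$ is $O(\log t)$ almost surely, so $\hat J_t\ge t^{-L}$ eventually. Thus $J^p_t/\hat J_t\to1$. The denominator diverges because there are infinitely many good excursions, so the comparison principle applies. □

The next lemma is the formula of White (2007, Theorem 2.9) in our normalization. We include a short proof using a martingale of the type introduced by Azéma and Yor (1979).

**Lemma 5.** *Let $B$ be a standard Brownian motion, let $\chi>0$, and let $U$ solve*

$$U(s)=\sigma B(s)+\int_0^s(\chi U^*(s')-w)\,ds'. \tag{7}$$

*Then $\mathbb P(\chi U^*(\infty)\ge w)=\mathbb P(\chi U^*(\infty)>w)=e^{-w^2/(\chi\sigma^2)}$. Moreover, $U\to-\infty$ almost surely on $\{\chi U^*(\infty)<w\}$.*

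*Proof.* The last claim holds because the drift is bounded above by a negative number on that event. Put $\psi(l)=2(w-\chi l)/\sigma^2$. Since $U^*$ increases only when $U=U^*$, Itô's formula shows that

$$\exp\Big(\int_0^{U^*}\psi(l)\,dl-\psi(U^*)(U^*-U)\Big)$$

is a local martingale. Fix $l<w/\chi$. The martingale is bounded until $U$ hits $l$, and it tends to zero if $U$ never does. So $U$ hits $l$ with probability $\exp(-\int_0^l\psi)$.

After hitting $l$, the drift is at least $\chi l-w$. Hence $U$ goes on to exceed $w/\chi$ with probability at least $e^{-\psi(l)(w/\chi-l)}$. Let $l\uparrow w/\chi$. □

The constant in Theorem 2 is

$$\chi=\bar a\sum_{i=1}^4\chi^{p(i)}|\partial_i\mu(\theta_1)|,\qquad\bar a=\frac{1-qe^m}{\sqrt{1-e^{2m}}}. \tag{8}$$

Here $\bar a$ is the limit of $a_t/b_t$ as $t\to\infty$ and $\eta\to0$.

*Proof of Theorem 2.* Define

$$Y_t=\log(P_t/P_1)-\tfrac{t-1}2\log\beta_2,\qquad\nu=\inf\{t:\mu_t-\mu_1\ge w\sqrt\eta\}.$$

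For small $\eta$ we have $\nu\le\tau$, and Lemma 2 gives $\Psi(\eta)=\mathbb P(\nu<\infty)$.

Steps have size $O(\eta)$. Near $\theta_1$ there is no clipping, and every coordinate moves in a direction in which $\mu$ has a positive derivative. Hence $|\theta_t-\theta_1|\le L\sqrt\eta$ for $t\le\nu$. Substituting $Y$ into the update rule gives

$$\Delta^i_t=\eta\,\frac{a_t}{b_t}\big(1+O(\sqrt\eta)\big)H_t(Y,I^{p(i)})\qquad(t\le\nu). \tag{9}$$

Fix $N$ and let $n=\nu\wedge\lceil N/\eta\rceil$. The notation $o_{\mathbb P}$ refers to $\eta\to0$.

**(A) Transfer from the frozen walk.** Put $\varepsilon'_{t+1}=\varepsilon_{t+1}e^{-w\sqrt\eta}\zeta_t/\bar\zeta_t$ for $t<n$, and $\varepsilon'_{t+1}=\varepsilon_{t+1}$ afterwards. Let $\omega'_t=(\xi_t,\varepsilon'_{t+1})$. Up to time $n$, the process $Y$ is exactly the walk $\bar Y$ computed from $\omega'$.

Given the past and $\xi_t$, we have shifted a Gaussian variable by $O(\sqrt\eta)$, on at most $\lceil N/\eta\rceil$ rounds. By the chain rule, the law of $\omega'$ has bounded relative entropy with respect to the law of $\omega$. For every measurable set $E$, the entropy inequality gives

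$$\mathbb P(\omega'\in E)\le\frac{L}{\log\big(1/\mathbb P(\omega\in E)\big)} .$$

Events that are sufficiently unlikely for $\omega$ are therefore unlikely for $\omega'$, uniformly in $\eta$.

In particular, $\sqrt\eta\,Y^*_n$ is tight. Also, the convergence in Lemma 4 and the divergence of the denominator hold for $\omega'$ uniformly in $\eta$, outside an event of arbitrarily small probability.

**(B) Inventories.** Fix $\delta>0$. For small $\eta$ and $t_1\le t\le n$,

$$P_t/P_{t_1}\le e^{|m|(t-t_1)/2}\,\bar P_t/\bar P_{t_1}.$$

The sum of the right-hand side over $t\ge t_1$ is finite, and its law does not depend on $t_1$. Each trade moves at most $LP_t$ in cash. For fixed $t_1$, the state at time $t_1$ converges to the frozen state as $\eta\to0$. By Lemma 3, we can thus choose $t_1$ such that, for small $\eta$ and with probability at least $1-\delta$, both players have $C^p_t\ge IP_t$ for $t_1\le t\le n$.

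On this event, $I^p$ follows the recursion of $J^p$ with coefficients perturbed by $O(\sqrt\eta)$. So

$$|I^p_t-J^p_t|\le L\big(\sqrt\eta+e^{-c(t-t_1)}\big).$$

Immediately after $p$ buys we have $J^p_t\ge c$, so this also bounds the relative error. During a run of $j$ sales, $\log(I^p/J^p)$ changes by $O(j\sqrt\eta)$. With probability tending to one, all runs before time $n$ have length $O(\log(1/\eta))$.

There is therefore a fixed $t_2$ such that, for small $\eta$ and with probability at least $1-2\delta$,

$$|\log(I^p_t/J^p_t)|\le\delta\qquad(t_2\le t\le n).$$

**(C) Progress is proportional to the maximum.** Apply the comparison principle to (9), using (A), (B) and Lemma 4. The additive constants are tight in $\eta$, and $\delta$ is arbitrary. Uniformly in $t\le n$, we obtain

$$\sum_{s<t}\Delta^i_s=\eta\,\bar a\,\chi^{p(i)}Y^*_t+o_{\mathbb P}(\sqrt\eta).$$

Expanding $\mu$ around $\theta_1$ gives

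$$\mu_t-\mu_1=\eta\chi Y^*_t+o_{\mathbb P}(\sqrt\eta). \tag{10}$$

**(D) Diffusion limit.** We have

$$Y_t=\bar Y_t+\sum_{s<t}(\mu_s-\mu_1-w\sqrt\eta)+\sum_{s<t}\big(\log(\zeta_s/\bar\zeta_s)-(\mu_s-\mu_1)\big).$$

Up to time $n$, the last sum is a martingale with increments $O(\sqrt\eta)$, so its maximum is bounded in probability. By (10), uniformly in $t\le n$,

$$\sqrt\eta\,Y_t=\sqrt\eta\,\bar Y_t+\eta\sum_{s<t}(\chi\sqrt\eta\,Y^*_s-w)+o_{\mathbb P}(1).$$

Let $U_\eta$ solve (7) with $\sigma B$ replaced by the linear interpolation of $\eta(t-1)\mapsto\sqrt\eta\,\bar Y_t$. The running maximum is 1-Lipschitz in the uniform norm. Gronwall's inequality and Donsker's theorem therefore give

$$\max_{t\le n}|\sqrt\eta\,Y_t-U_\eta(\eta t)|=o_{\mathbb P}(1),\qquad U_\eta\Rightarrow U. \tag{11}$$

If $\nu=\infty$, then (10) and (11) imply $\chi U_\eta^*(N)\le w+o_{\mathbb P}(1)$. Letting $\eta\to0$ and then $N\to\infty$,

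$$\limsup_{\eta\to0}\mathbb P(\nu=\infty)\le\mathbb P(\chi U^*(\infty)\le w).$$

**(E) Late recoveries.** Fix $\delta,A>0$, and consider the event

$$\{\chi U^*_\eta(N)<w-5\delta,\ \ U_\eta(N)<-A-2\}.$$

By (10) and (11), on this event and up to a vanishing probability,

$$n=\lceil N/\eta\rceil<\nu,\qquad\mu_n-\mu_1\le(w-4\delta)\sqrt\eta,\qquad Y_n\le-(A+1)/\sqrt\eta .$$

Condition on $\mathcal F_n$ and assume these three properties. Let $\nu'$ be the first later time with $\mu_t-\mu_1>(w-2\delta)\sqrt\eta$. Before $\nu'$, the increments of $Y$ have conditional mean at most $-2\delta\sqrt\eta$ and are uniformly sub-Gaussian. By the maximal inequality for exponential supermartingales, with probability at least $1-e^{-c\delta A}$,

$$Y_{n+j}\le-1/\sqrt\eta-\delta\sqrt\eta\,j\qquad\text{whenever }n+j\le\nu'.$$

In that case, (3) and (4) give

$$\sum_{n\le t<\nu'}|\Delta_t|\le L\eta\Big(1+\sum_{n\le t<\nu'}e^{Y_t}\Big)=O(\eta).$$

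By (2), $\mu$ gains only $O(\eta)$, which is less than $2\delta\sqrt\eta$ for small $\eta$. Hence $\nu'=\nu=\infty$, and

$$\liminf_{\eta\to0}\mathbb P(\nu=\infty)\ge(1-e^{-c\delta A})\,\mathbb P\big(\chi U^*(N)<w-5\delta,\ U(N)<-A-2\big).$$

Let $N\to\infty$, then $A\to\infty$, then $\delta\to0$. By Lemma 5, this bound and the one in (D) both equal $1-e^{-w^2/(\chi\sigma^2)}$. □

### A.2 Proof of Theorem 3

Write $z_t=\eta P_t$, $\bar z_t=\eta\bar P_t$ and $\ell_t=\log(P_t/\bar P_t)\ge0$. As long as $|\theta_s-\theta_1|\le1$ for all $s<t$,

$$|\theta_t-\theta_1|\le L\sum_{s<t}e^{\ell_s}\bar z_s,\qquad\ell_t\le L\sum_{s<t}|\theta_s-\theta_1|. \tag{12}$$

Let $\mathbb Q$ be the measure under which the $\omega_t$ are i.i.d. with density $(\bar\zeta\varepsilon)^\gamma$ relative to their original law. This is a probability measure by (5), and under it $\log\bar P_t$ has positive drift. By (F2), for all $l>0$,

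$$\sum_t\mathbb P(\bar z_t>l)=(\eta P_1)^\gamma\sum_t\mathbb E_{\mathbb Q}[\bar z_t^{-\gamma};\,\bar z_t>l]\le L(\eta/l)^\gamma. \tag{13}$$

Let $T_\delta=\inf\{t:\bar z_t>\delta\}$.

**(A) Collusion requires a rally.** Choose $d>0$ with $\mathbb E(e^d\bar\zeta\varepsilon)^{\gamma/2}<1$, and set

$$M_s=\sup_{t\ge s}\big(e^{d(t-s)}\bar P_t/\bar P_s\big)^{1/2}.$$

The variable $M_s$ is independent of $\bar z_s$, and its law does not depend on $s$. Bounding the supremum by a sum shows that $\mathbb EM_1^\gamma<\infty$.

We claim that, for a small constant $\delta_0$, the condition $\sup_s\bar z_sM_s\le\delta_0$ implies $\tau=\infty$. The condition says that the closed intervals with center $t$ and radius $d^{-1}\log(\delta_0/\bar z_t)$ intersect pairwise. They therefore share a point $t_0$, so

$$\bar z_t\le\delta_0e^{-d|t-t_0|}\qquad\text{for all }t.$$

Suppose inductively that $|\theta_s-\theta_1|\le1$ and $\ell_s\le1+\frac d2(s-t_0)^+$ for all $s<t$. Then (12) yields

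$$|\theta_s-\theta_1|\le L\delta_0e^{-d(t_0-s)^+/2}\quad(s\le t),\qquad\ell_t\le L\delta_0\big(1+(t-t_0)^+\big).$$

For small $\delta_0$, this closes the induction and keeps $\mu_t<0$, which proves the claim.

On $\{\tau<\infty,\,T_\delta=\infty\}$, some $s$ thus has $\bar z_sM_s>\delta_0$ and $M_s>\delta_0/\delta$. Conditioning on $M_s$ and using (13),

$$\mathbb P(\tau<\infty,\,T_\delta=\infty)\le L\eta^\gamma\,\mathbb E[M_1^\gamma;\,M_1>\delta_0/\delta]. \tag{14}$$

Conversely, (2) gives $\Delta^3_t+\Delta^4_t\ge c\bar z_t$ for $t<\tau$. By Lemma 1(D), a large constant $\delta_1$ makes $T_{\delta_1}<\infty$ imply $\tau<\infty$. Since overshoots are tight under $\mathbb Q$,

$$\Psi(\eta)\ge(\eta P_1)^\gamma\,\mathbb E_{\mathbb Q}\big[\bar z_{T_{\delta_1}}^{-\gamma}\big]\ge c\eta^\gamma. \tag{15}$$

**(B) The continuation probability is continuous.** The rescaled state

$$X_t=(\theta_t,z_t,I^{\mathbb M}_t,\eta C^{\mathbb M}_t,\eta C^{\mathbb T}_t)$$

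is a Markov chain on $\Theta\times(0,\infty)\times[0,I]\times[0,\infty)^2$. Its transition map does not involve $\eta$, and it is continuous for each value of $\omega_t$, including at zero cash. Let $h(X)$ be the probability under $\mathbb P$, starting from $X$, that $\mu$ ever becomes positive. We show that $h$ is continuous.

For a state with $\theta\in\Theta_0$, put $\Gamma=|\mu(\theta)|/z$. By compactness and $\mathbb E\log\varepsilon<0$, there is $u\in(0,1)$ with $\sup_{\Theta_0}\mathbb E(\zeta\varepsilon)^u<1$. Hence $\mathbb E(\sum_{t<\tau}z_t)^u\le Lz^u$. Each round before $\tau$ raises $\mu$ by at most $Lz_t$, so

$$h(X)\le L\Gamma^{-u}. \tag{16}$$

On a run with $\tau=\infty$, every round lowers a bid parameter by at least $cz_t$, and so raises $\mu$ by at least $cz_t$. Since $z_t\ge z\bar P_t/P_1$,

$$h(X)\ge\mathbb P\Big(c\sum_t\bar P_t/P_1>\Gamma\Big)>0 .$$

By Lévy's zero–one law, $h(X_t)\to0$ almost surely on $\{\tau=\infty\}$. The last bound therefore forces $\Gamma_t\to\infty$ on that event.

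Now let $X^j\to X$, and run all the chains with the same noise. Then $X^j_t\to X_t$ for each $t$. The condition $\mu_t>0$ is open, so $\liminf_jh(X^j)\ge h(X)$. Using $h(X^j)=\mathbb Eh(X^j_t)$ and (16),

$$\limsup_jh(X^j)\le h(X)+\mathbb E\big[\min\{1,L\Gamma_t^{-u}\};\,\tau=\infty\big].$$

The last term vanishes as $t\to\infty$, which proves continuity.

**(C) The state at the rally converges in law.** Fix $\delta$, write $T=T_\delta$, and work under $\mathbb Q$. We show that $(X_T,\bar z_T)$ converges in law as $\eta\to0$.

*The last $n$ rounds.* We have $|Q_t|\le C/\bar P_t$, which is summable and free of $\eta$. For fixed $t$, the inventory $I^{\mathbb M}_t$ converges to its frozen value as $\eta\to0$. Also $T\to\infty$. So $I^{\mathbb M}_{T-j}$ converges almost surely, for each $j$, to the limiting frozen inventory $\bar I^{\mathbb M}_\infty$.

The variables $(\bar z_{T-j})_{0\le j\le n}$ and $(\xi_{T-j})_{1\le j\le n}$ are determined by the last $n$ excursions before $T$ and by the distance $l$ from their starting level to $\log\delta$. The expectation of a bounded continuous function of them is thus, up to $o(1)$, a convolution of the ladder renewal measure with a function of $l$. This function is almost everywhere continuous, and it is dominated by a multiple of the probability that $n$ heights sum to more than $l$. It is therefore directly Riemann integrable, and the key renewal theorem gives convergence in law.

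The limit is unchanged if we condition on finitely many initial rounds. Hence the convergence holds jointly with $\bar I^{\mathbb M}_\infty$.

*Earlier rounds.* Let $S_n=\sum_{j>n}j\,\bar z_{T-j}$, summing over $j<T$. By the Markov property and (F2),

$$\mathbb E_{\mathbb Q}\sum_{t<T}(T-t)^2\bar z_t\le L\sum_t\mathbb E_{\mathbb Q}\big[\bar z_t(1+\log(\delta/\bar z_t))^2;\,\bar z_t\le\delta\big]\le L\delta .$$

So $\mathbb E_{\mathbb Q}S_n\le L\delta/(n+1)$, uniformly in $\eta$.

View $(\theta_t,\ell_t)$ as the solution of a recursion driven by the signs $\xi_t$ and the inputs $\bar z_tI^{\mathbb M}_t$ and $\bar z_tI^{\mathbb T}_t$. Define a *truncated* solution by setting these inputs to zero for $t<T-n$. Its value at time $T$ is a continuous function of the data of the last $n$ rounds. It therefore converges in law, jointly with $\bar z_T$ and $I^{\mathbb M}_T$.

Fix $n_0\le n$. If $S_{n_0}$ is below a small constant, induction in (12) shows that both solutions satisfy $|\theta_t-\theta_1|\le1$ and $\ell_t\le1$ for $t\le T-n_0$. The remaining $n_0$ inputs are bounded. Both solutions thus stay, up to time $T$, in a compact set that depends only on $n_0$ and $\delta$.

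Let $e_t$ and $d_t$ be the differences between the two solutions in $\theta$ and in $\ell$. On that compact set, for some $L\ge1$,

$$e_{t+1}\le e_t+L\bar z_t\big(e_t+d_t+\mathbf 1\{t<T-n\}\big),\qquad d_{t+1}\le d_t+Le_t .$$

The quantity $E_t=d_t+L(T-t+1)e_t$ then satisfies

$$E_{t+1}\le E_t+L^2(T-t)\,\bar z_t\big(E_t+\mathbf 1\{t<T-n\}\big).$$

Hence $e_T+d_T\le L^2S_n\exp(L^2S_0)$.

Choosing first $n_0$ and then $n$ large makes the truncation error arbitrarily small in probability, uniformly in $\eta$. It follows that $(\theta_T,\ell_T,\bar z_T,I^{\mathbb M}_T)$ is tight and converges in law. The rescaled cash holdings tend to zero and $z_T=e^{\ell_T}\bar z_T\ge\delta$, so $(X_T,\bar z_T)$ converges in law within the state space.

**(D) Conclusion.** By the strong Markov property and the change of measure,

$$\eta^{-\gamma}\,\mathbb P(\tau<\infty,\,T_\delta<\infty)=P_1^\gamma\,\mathbb E_{\mathbb Q}\big[\bar z_T^{-\gamma}h(X_T)\big].$$

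The integrand is bounded by $\delta^{-\gamma}$ and is continuous by (B). By (C), the expectation has a finite limit for every $\delta$.

By (14), this expression differs from $\eta^{-\gamma}\Psi(\eta)$ by an amount that vanishes as $\delta\to0$, uniformly in $\eta$. Therefore $\eta^{-\gamma}\Psi(\eta)$ converges to a finite limit $K$, and $K>0$ by (15). □
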